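# DISTRIBUTION-FREE BOOTSTRAP CONSISTENCY IN MACK'S MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mack's chain ladder model specifies only two conditional moments of the claims. The known consistency theorem for its bootstrap, due to Steinmetz and Jentsch (2024), also requires the correct parametric family for the individual development factors. We remove this requirement. We construct a Mack-type bootstrap that reproduces Mack's mean squared error of prediction in every sample and is asymptotically valid without a parametric family, smoothness, higher moments or the Markov property. Our decay conditions on the variance parameters are necessary for the process variance to stay bounded and for the estimation variance to vanish. Under the same conditions, we determine the limit of the original Mack bootstrap, whether or not its family is correct.

For Markov claims, we also obtain the conditional limit of the estimation uncertainty without backward moment conditions, and we estimate its variance by matching accident years. Its conditional location, in contrast, cannot be recovered by any method, even if only one parameter is unknown.

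## 1. Introduction

A non-life insurer holds a reserve for claims that have occurred but are not yet fully paid. The chain ladder method predicts this amount from a triangle of past payments, and the model of Mack (1993) adds a mean squared error of prediction. Solvency assessments require quantiles as well. These are usually taken from the Mack bootstrap of England and Verrall (2006), which simulates future development factors from a parametric family chosen by the user.

Pešta and Hudecová (2012) studied the consistency of the chain ladder factors, and Steinmetz and Jentsch (2022) derived limiting distributions of the reserve for a growing triangle. Building on this, Steinmetz and Jentsch (2024), cited below as [SJ], proved that the Mack bootstrap is asymptotically valid if the chosen family is the true one. This is their main result, Theorems 4.8 and 4.11. (All references to statements in [SJ] are to the arXiv version of March 2023.) They also assume fourth moments and a positive lower bound on the development factors. Unless cumulative claims increase strictly, their variance parameters must decay geometrically. In addition, they propose a backward bootstrap for the estimation uncertainty and analyze it under assumed bootstrap limit theorems.

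Later work treats large exposure limits (Engler and Lindskog, 2023), a diffusion model (Baradel, 2024) and a Dirichlet–Gamma model (Van Oirbeek and Verdonck, 2026). Maciak et al. (2022) predict reserves non-parametrically from similar development profiles. To our knowledge, no bootstrap has been shown to recover the conditional distribution of the reserve in Mack's model without a distributional assumption.

Our contributions are threefold.

1. We construct such a bootstrap. Its validity, Theorem 5.4, is our main result. Its assumptions are strictly weaker than those of [SJ, Theorem 4.11]. For variance parameters of order $j^{-a}$, it covers all $a>2$, and the process variance diverges for $a\le2$.
2. We extend the validity theorem for the original Mack bootstrap to the same conditions and identify its limit under misspecification (Theorem 3.1).
3. We determine how much of the estimation uncertainty can be mimicked, which is the question of asymptotic pertinence (Pan and Politis, 2016). Its conditional variance can be estimated, for instance whenever claims are settled in finite time (Theorem 5.3). Its whole conditional distribution cannot (Theorem 6.1).

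Several tools are borrowed. Nearest neighbor resampling appears in Lall and Sharma (1996), and we use the theorem of Stone (1977) in the form given by Dombry et al. (2023). Conditional variances are estimated by matching in Abadie et al. (2014). The negative result adapts the argument of Le Cam and of Bahadur (1964) on superefficiency. The decomposition of the predictive root and the truncation of development years follow Steinmetz and Jentsch.

Section 2 describes the model, and Section 3 treats the original Mack bootstrap. Section 4 introduces the new scheme, whose theory is given in Section 5. Section 6 contains the negative result, and Section 7 concludes. The proofs are in the appendix.

## 2. The Chain Ladder Model

### 2.1. Asymptotic framework for reserve prediction

As in [SJ], the triangle grows by adding older accident years. We index these by their age. Let $X_{r,j}$ be the cumulative claim in development year $j$ of the accident year $r$ years back. In the notation of [SJ], $X_{r,j}=C_{I-r,j}$ and $N=I+n$. The observed triangle and its diagonal are
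$$\mathcal D_N=\{X_{r,j}:0\le j\le r\le N\},\qquad \mathcal Q_N=(Q_0,\dots,Q_N),\qquad Q_r=X_{r,r}.$$
Put $\mathcal Q=(Q_r)_{r\ge0}$. For a sequence $(a_j)$, write $a_{i:l}=\prod_{j=i}^{l-1}a_j$. For $j<N$, Mack's estimators are given by
$$S_j=\sum_{r=j+1}^NX_{r,j},\qquad \hat f_j=\frac1{S_j}\sum_{r=j+1}^NX_{r,j+1},\qquad \hat\sigma_j^2=\frac1{N-j-1}\sum_{r=j+1}^N\frac{\hat\varepsilon_{r,j}^2}{X_{r,j}},$$
where $\hat\varepsilon_{r,j}=X_{r,j+1}-\hat f_jX_{r,j}$ and $\hat\sigma_{N-1}^2=0$.

The reserve is $R_N=\sum_{i<N}(X_{i,N}-Q_i)$, and its best estimate is $\hat R_N=\sum_{i<N}Q_i(\hat f_{i:N}-1)$. With the true development factors $f_j$, the predictive root splits as
$$R_N-\hat R_N=\sum_{i<N}(X_{i,N}-Q_if_{i:N})+\sum_{i<N}Q_i(f_{i:N}-\hat f_{i:N})=:T_{1,N}+T_{2,N}.$$
The first term is the *process uncertainty* and the second the *estimation uncertainty*. We write $d_2$ for the Mallows (quadratic Wasserstein) metric and $d_K$ for the Kolmogorov distance.

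### 2.2. The stochastic framework

**Assumption 2.1 (Mack's model).** The rows $(X_{r,j})_{j\ge0}$ are independent copies of a positive sequence $(X_j)$ with $\mu_0=EX_0<\infty$ and
$$E(X_{j+1}\mid X_0,\dots,X_j)=f_jX_j,\qquad \operatorname{Var}(X_{j+1}\mid X_0,\dots,X_j)=\sigma_j^2X_j.$$

**Assumption 2.2 (Development factors and variance parameters).**

(i) $f_{0:j}$ converges to a limit in $(0,\infty)$.

(ii) $\sum_j(j+1)\sigma_j^2<\infty$.

(iii) $\rho_N^2:=\sum_{j<N}(j+1)^2\sigma_j^2/(N-j)\to0$.

By (i), all $f_{i:l}$ and all $\mu_j=EX_j=\mu_0f_{0:j}$ are bounded away from zero and infinity. The variables $\varepsilon_j=X_{j+1}-f_jX_j$ are martingale differences with variances $\mu_j\sigma_j^2$. Hence $X_j$ converges a.s. to an ultimate claim $X_\infty$, and
$$X_l-f_{i:l}X_i=\sum_{i\le j<l}f_{j+1:l}\,\varepsilon_j,\qquad i\le l\le\infty.\tag{2.1}$$
For $l=\infty$, this has conditional mean zero and conditional variance $X_is_i^2$ given $X_0,\dots,X_i$, where
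$$s_i^2=\sum_{j\ge i}f_{i:j}\,\sigma_j^2f_{j+1:\infty}^2.$$
By (ii), $\sum_is_i^2<\infty$. So $T_{1,\infty}=\sum_i(X_{i,\infty}-Q_if_{i:\infty})$ converges in $L^2$. The benchmark for any bootstrap is
$$\mathcal G_1=\mathcal L(T_{1,\infty}\mid\mathcal Q).$$

**Assumption 2.3 (Positive ultimate claims).** $X_\infty>0$ a.s.

**Proposition 2.4 (Asymptotics for the predictive root).** Suppose Assumptions 2.1 and 2.2(i) hold.

(a) $\sup_NET_{1,N}^2<\infty$ if and only if Assumption 2.2(ii) holds. Moreover, $ET_{2,N}^2\ge c\rho_N^2$ for some $c>0$.

(b) If Assumptions 2.2 and 2.3 hold in full, then $T_{1,N}\to T_{1,\infty}$ in $L^2$ and $T_{2,N}=O_P(\rho_N)$. In particular, $\mathcal L(R_N-\hat R_N\mid\mathcal Q_N)\to\mathcal G_1$ weakly in probability.

Accordingly, we call a bootstrap *asymptotically valid* if the conditional law of its predictive root converges weakly in probability to $\mathcal G_1$.

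**Remark 2.5 (On the assumptions).**

(i) In [SJ, Theorem 4.11], the rows follow a common Markov recursion with $X_0\ge1$, $f_j\ge1$, $\prod f_j<\infty$ and $\sum(j+1)^2\sigma_j^2<\infty$. This gives Assumptions 2.1 and 2.2. Their support condition requires $F_j=X_{j+1}/X_j>\epsilon>0$ and $\sum(j+1)^2\sigma_j^2\epsilon^{-j}<\infty$. Then $\sum E(F_j/f_j-1)^2<\infty$, so both $\sum(F_j/f_j-1)$ and the series of its squares converge a.s. This gives Assumption 2.3.

(ii) If $\sigma_j^2\asymp j^{-a}$, then parts (ii) and (iii) of Assumption 2.2 hold exactly when $a>2$.

(iii) Assumption 2.3 cannot be omitted. Appendix B.2 gives a model with $\sigma_j^2=2^{-j}$ in which $T_{2,N}>N/3$ with probability bounded away from zero.

## 3. Asymptotic Theory for the Mack Bootstrap

The Mack bootstrap first computes
$$\hat f_j^*=\hat f_j+\frac{\hat\sigma_j}{S_j}\sum_{r=j+1}^N\sqrt{X_{r,j}}\,e_{r,j}^*.$$
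Given $\mathcal D_N$, the $e^*_{r,j}$ are i.i.d. with mean zero and variance one. Usually they are drawn from the standardized residuals.

Let $H(m,v)$, $m>0$, $v\ge0$, be a measurable family of laws on $(0,\infty)$ with mean $m$ and variance $v$. Starting from $X^*_{i,i}=Q_i$, the rows are continued independently by drawing $X^*_{i,j+1}/X^*_{i,j}$ from $H(\hat f_j^*,\hat\sigma_j^2/X^*_{i,j})$. The bootstrap predictive root is
$$T_N^*=\sum_{i<N}(X^*_{i,N}-Q_i\hat f^*_{i:N})+\sum_{i<N}Q_i(\hat f^*_{i:N}-\hat f_{i:N})=:T^*_{1,N}+T^*_{2,N}.$$
If some $\hat f_j^*\le0$, we set both parts to zero. The probability of this event tends to zero.

Define $\mathcal G_1^H$ like $\mathcal G_1$, but with the rows continued from the diagonal $\mathcal Q$ by factors drawn from $H(f_j,\sigma_j^2/X_j)$.

**Theorem 3.1 (Limit of the Mack bootstrap).** Suppose Assumptions 2.1–2.3 hold, and $H$ is weakly continuous at $(f_j,\sigma_j^2/x)$ for all $j$ and all $x>0$. Then
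$$d_2\big(\mathcal L^*(T^*_{1,N}),\mathcal G_1^H\big)\xrightarrow{p}0\qquad\text{and}\qquad d_2\big(\mathcal L^*(T^*_N),\mathcal G_1^H\big)\xrightarrow{p}0.$$
Hence the Mack bootstrap is asymptotically valid if and only if $\mathcal G_1^H=\mathcal G_1$ a.s.

For a correctly specified family, this gives the validity statement of [SJ] without their fourth moment, support and uniform boundedness conditions. But no fixed family works for all models. If $\sigma_j=0$ for $j\ge1$, for example, then $\mathcal G_1^H=\mathcal G_1$ holds only if $H(f_0,\sigma_0^2/X_0)$ is the true law of $X_1/X_0$ given $X_0$.

## 4. A distribution-free Mack-type Bootstrap Scheme

The new scheme takes its variances from Mack's formulas. It takes the shape of the distribution from older accident years that had a similar claim amount at the same age. Put
$$\hat A_j=\sum_{i\le j}Q_i\hat f_{i:j},\qquad \hat s_i^2=\sum_{j=i}^{N-1}\hat f_{i:j}\,\hat\sigma_j^2\hat f_{j+1:N}^2,\qquad \hat v=\sum_{j<N}\hat A_j^2\hat f_{j+1:N}^2\frac{\hat\sigma_j^2}{S_j}.$$
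Then $\sum_iQ_i\hat s_i^2$ and $\hat v$ are Mack's estimators of the process variance and the estimation variance. Choose integers $k=k_N\to\infty$ with $k/N\to0$.

**Step 1.** For $0\le i<r\le N$, compute the residuals
$$\hat Z_{r,i}=\frac{Q_r\hat f_{r:N}-X_{r,i}\hat f_{i:N}}{\sqrt{X_{r,i}}}.$$

**Step 2.** For each $i<N$, let $\mathcal N_i$ consist of the $\min(k,N-i)$ indices $r\in\{i+1,\dots,N\}$ for which $X_{r,i}$ is closest to $Q_i$. Break ties by index. Standardize the empirical law of $(\hat Z_{r,i})_{r\in\mathcal N_i}$ to mean zero and variance one. If it is degenerate, use the uniform law on $\{-1,1\}$.

**Step 3.** For $r=1,\dots,N$, compute the contribution of row $r$ to the estimation error,
$$\hat\psi_r=\sum_{j<r}\hat A_j\hat f_{j+1:N}\,\hat\varepsilon_{r,j}/S_j.$$
Sort these rows by $Q_r$, breaking ties by index. Form disjoint pairs $(r_p,t_p)$, $p\le\lfloor N/2\rfloor$, of consecutive rows, and set
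$$\hat v_2=\min\Big\{\hat v,\ \sum_p(\hat\psi_{r_p}-\hat\psi_{t_p})^2\Big\},\qquad \hat v_1=\hat v-\hat v_2.$$

**Step 4.** Draw $Z_i^\circ$ from the $i$th law of Step 2, and draw $B^\circ\sim\mathcal N(0,\hat v_1)$ and $W^\circ\sim\mathcal N(0,\hat v_2)$, all independently. The bootstrap predictive root is
$$T_N^\circ=T^\circ_{1,N}+B^\circ+W^\circ,\qquad T^\circ_{1,N}=\sum_{i<N}\sqrt{Q_i}\,\hat s_iZ_i^\circ.$$

**Step 5.** With the quantiles $q^\circ(\cdot)$ of $T_N^\circ$ given $\mathcal D_N$, form the prediction interval
$$J_N=\big[\hat R_N+q^\circ(\alpha/2),\ \hat R_N+q^\circ(1-\alpha/2)\big].$$

**Remark 4.1 (On the new scheme).**

(i) In every sample, $T_N^\circ$ has mean zero, and its variance is Mack's estimated mean squared error of prediction.

(ii) Each residual covers the whole remaining development of an accident year. Simulated values are never fed back into an estimated transition law. This is why neither continuity nor the Markov property is needed.

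(iii) Step 3 does not change $J_N$. It separates the part of the estimation variance that is explained by the diagonal from the part that remains after conditioning on it.

## 5. Asymptotic Theory for the distribution-free Mack Bootstrap

We write $\mathcal L^\circ$ for the bootstrap law given $\mathcal D_N$.

### 5.1. Process uncertainty

**Theorem 5.1 (Bootstrap asymptotics for the process uncertainty).** Under Assumptions 2.1–2.3, $d_2(\mathcal L^\circ(T^\circ_{1,N}),\mathcal G_1)\xrightarrow{p}0$. Consequently,
$$d_2\big(\mathcal L^\circ(T^\circ_{1,N}),\ \mathcal L(T_{1,N}\mid\mathcal Q_N)\big)\xrightarrow{p}0.$$

### 5.2. Estimation uncertainty

To study $T_{2,N}$ on the scale $N^{-1/2}$, we use one more assumption. It is not needed for validity.

**Assumption 5.2 (Markov rows and faster decay).** The sequence $(X_j)$ is a Markov chain, and
$$\lim_{K\to\infty}\limsup_{N\to\infty}\ N\sum_{j=K}^{N-1}\frac{(j+1)^2\sigma_j^2}{N-j}=0.$$

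The decay condition holds if $\sigma_j^2=O(j^{-a})$ for some $a>3$. It implies $\sum(j+1)^2\sigma_j^2<\infty$.

Let $\mathcal T$ be the tail $\sigma$-field of $(X_j)$, and put
$$m_j=E(\varepsilon_j\mid\mathcal T),\qquad \Gamma^{(1)}_{jl}=E(m_jm_l),\qquad \Gamma^{(2)}_{jl}=E\big((\varepsilon_j-m_j)(\varepsilon_l-m_l)\big).$$
Then $\Gamma^{(1)}+\Gamma^{(2)}=\operatorname{diag}(\mu_j\sigma_j^2)$. Define the $\mathcal Q$-measurable quantities
$$A_j=\sum_{i\le j}Q_if_{i:j},\qquad w_j=\frac{A_jf_{j+1:\infty}}{\mu_j},\qquad \Xi_h=\lim_{K\to\infty}\sum_{j,l<K}w_jw_l\Gamma^{(h)}_{jl},\quad h=1,2.$$
These limits exist because $\sum w_j^2\mu_j\sigma_j^2<\infty$ a.s. by Lemma A.2(c), and conditional expectation is an orthogonal projection. Finally, with $\varepsilon_{r,j}=X_{r,j+1}-f_jX_{r,j}$, split
$$\sqrt N\,T_{2,N}=B_N+W_N,\qquad B_N=-\frac1{\sqrt N}\sum_{r=1}^N\sum_{j<r}w_jE(\varepsilon_{r,j}\mid Q_r).$$
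The location $B_N$ is a function of $\mathcal Q_N$ that depends on the unknown model.

**Theorem 5.3 (Asymptotics for the estimation uncertainty).** Suppose Assumptions 2.1–2.3 and 5.2 hold.

(a) $\mathcal L(W_N\mid\mathcal Q_N)\to\mathcal N(0,\Xi_2)$ weakly in probability. Moreover, $B_N\xrightarrow{d}\sqrt{\Xi_1}\,Z$, where $Z$ is standard normal and independent of $\mathcal Q$.

(b) $N\hat v\xrightarrow{p}\Xi_1+\Xi_2$ and $N\hat v_2\ge\Xi_2-o_P(1)$.

(c) Suppose also that
$$m_j=E(\varepsilon_j\mid X_\infty)\quad\text{a.s. for all }j.\tag{5.1}$$
Then $N\hat v_h\xrightarrow{p}\Xi_h$ for $h=1,2$. Thus $\mathcal L^\circ(\sqrt NB^\circ)\to\mathcal N(0,\Xi_1)$ and $\mathcal L^\circ(\sqrt NW^\circ)\to\mathcal N(0,\Xi_2)$ in $d_2$, in probability.

Part (a) needs no counterpart of the backward moment condition [SJ, Assumption 4.3]. Part (c) gives counterparts of [SJ, Theorem 6.3(i),(ii)] without assuming any bootstrap limit theorem.

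Under (5.1), $\Xi_2$ is the variance $\Xi$ of [SJ], whose formulas condition on the ultimate claim. Condition (5.1) holds if $X_j$ is a.s. constant from some random time on. Indeed, a tail event can be written as $\{(X_l,X_{l+1},\dots)\in E_l\}$ for every $l$. It then differs from $\{(X_\infty,X_\infty,\dots)\in E_l\}$ by an event whose probability tends to zero. In particular, if claims are integer multiples of a currency unit, then (5.1) and Assumption 2.3 are both automatic.

### 5.3. The whole predictive root of the reserve

**Theorem 5.4 (Distribution-free validity).** Suppose Assumptions 2.1–2.3 hold.

(a) $d_2(\mathcal L^\circ(T_N^\circ),\mathcal G_1)\xrightarrow{p}0$. In particular, the scheme of Section 4 is asymptotically valid.

(b) If the rows are Markov chains, the scheme is also consistent given the entire triangle:
$$d_2\big(\mathcal L^\circ(\hat R_N+T_N^\circ),\ \mathcal L(R_N\mid\mathcal D_N)\big)\xrightarrow{p}0.$$

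(c) If $\mathcal G_1$ a.s. has no atoms, then $P(R_N\in J_N\mid\mathcal Q_N)\xrightarrow{p}1-\alpha$. For Markov rows, the same holds given $\mathcal D_N$.

## 6. The Limits of Asymptotic Pertinence

Theorem 5.3 recovers the limiting distribution of $B_N$, but not its realized value. This cannot be improved.

Fix the law of $X_0$ and all transition laws from development year 1 onwards. Let the first transition law be
$$P_\theta(X_1\in dy\mid X_0=x)=e^{\theta y-x\kappa(\theta)}\,\Pi(x,dy),\qquad\theta\in\Theta,\tag{6.1}$$
where $\Pi$ is a fixed kernel, $\Theta$ is an open interval and $\kappa''>0$. Then $f_0=\kappa'(\theta)$ and $\sigma_0^2=\kappa''(\theta)$. For example, $X_1-x$ may be gamma with shape $x$ and unknown scale, or Poisson with mean an unknown multiple of $x$.

**Theorem 6.1 (The conditional law of the estimation uncertainty is not estimable).** Suppose every $P_\theta$ satisfies Assumptions 2.1–2.3 and 5.2. Let $\hat G_N$ be any sequence of distributions computed from $\mathcal D_N$, possibly using full knowledge of the family. Then the set of $\theta$ for which
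$$d_K\big(\hat G_N,\ \mathcal L_\theta(T_{2,N}\mid\mathcal Q_N)\big)\to0\quad\text{in }P_\theta\text{-probability}\tag{6.2}$$
has Lebesgue measure zero.

**Remark 6.2 (Backward bootstrapping).** Property (6.2) is the final assertion of [SJ, Theorem 6.3], which is stated under their Assumption 6.2. The gamma example, with bounded non-degenerate $X_0\ge1$ and no development after year 1, satisfies their assumptions on the model. So no choice of backward resampling achieves (6.2) throughout their model class.

Moreover, their Assumption 6.2(i) fails for the backward means $1/\hat f_j$ specified in their algorithm. With these means, their centering $f^+_{j,n}(\mathcal Q_{I,n})$ equals $\hat f_j$ identically. The assumption instead asks the inflated difference for $j=0$ to have limiting variance $E(E(\varepsilon_0\mid X_\infty)^2)/\mu_0^2$, which is positive by (D.2) below.

## 7. Conclusion

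The conditional distribution of the reserve in Mack's model can be bootstrapped consistently without knowing the distribution of the development factors. Decay of the variance parameters is needed only to the extent that bounded process variance and vanishing estimation variance already require. For the estimation uncertainty, the conditional variance can be recovered under Assumption 5.2 and (5.1), while the conditional location cannot.

These results are asymptotic. We have not studied rates, the choice of $k$ or small triangles, and the scheme does not force simulated ultimate claims to be positive. Without (5.1), we have shown only that $\hat v_2$ is conservative.

## References

Abadie, A., Imbens, G. W., and Zheng, F. (2014). Inference for misspecified models with fixed regressors. *Journal of the American Statistical Association*, 109:1601–1614.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics*, 35:1545–1552.

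Baradel, N. (2024). Continuous-time modeling and bootstrap for chain-ladder reserving. arXiv:2406.03252.

Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*. Springer.

Dombry, C., Modeste, T., and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

England, P. D. and Verrall, R. J. (2006). Predictive distributions of outstanding liabilities in general insurance. *Annals of Actuarial Science*, 1:221–270.

Engler, N. and Lindskog, F. (2023). Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. arXiv:2310.12056.

Lall, U. and Sharma, A. (1996). A nearest neighbor bootstrap for resampling hydrologic time series. *Water Resources Research*, 32:679–693.

Maciak, M., Mizera, I., and Pešta, M. (2022). Functional profile techniques for claims reserving. *ASTIN Bulletin*, 52:449–482.

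Mack, T. (1993). Distribution-free calculation of the standard error of chain ladder reserve estimates. *ASTIN Bulletin*, 23:213–225.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *Journal of Statistical Planning and Inference*, 177:1–27.

Pešta, M. and Hudecová, Š. (2012). Asymptotic consistency and inconsistency of the chain ladder. *Insurance: Mathematics and Economics*, 51:472–479.

Steinmetz, J. and Jentsch, C. (2022). Asymptotic theory for Mack's model. *Insurance: Mathematics and Economics*, 107:223–268.

[SJ] Steinmetz, J. and Jentsch, C. (2024). Bootstrap consistency for the Mack bootstrap. *Insurance: Mathematics and Economics*, 115:83–121. arXiv:2303.05913.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

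Van Oirbeek, R. and Verdonck, T. (2026). Conditional prediction for macro-level claims reserving: what a single paid triangle identifies. arXiv:2605.15896.

## Appendix A. Auxiliary results

Let $\mathcal B_j=\sigma(X_{r,l}:r\ge0,\ l\le j)$. The variables $S_j$ and $\hat A_j$ are $\mathcal B_j$-measurable. Given $\mathcal B_j$,
$$\hat f_j-f_j=S_j^{-1}\sum_{r=j+1}^N\varepsilon_{r,j}$$
has mean zero and variance $\sigma_j^2/S_j$. Telescoping the products gives the exact martingale representation
$$-T_{2,N}=\sum_{j<N}\hat A_jf_{j+1:N}(\hat f_j-f_j).\tag{A.1}$$

For functions of the rows $0,\dots,N$, conditioning on $\mathcal Q_N$ is the same as conditioning on $\mathcal Q$. We call an array $Y_{K,N}$ *negligible* if $\lim_K\limsup_NP(|Y_{K,N}|>\delta)=0$ for all $\delta>0$. Factors $O_P(1)$ in tail bounds do not depend on $j$ or $K$.

**Lemma A.1 (Lenglart's inequality).** Let $d_j$ be finitely many random vectors, measurable with respect to $\mathcal F_{j+1}$ for a filtration $(\mathcal F_j)$. Suppose $E(d_j\mid\mathcal F_j)=0$ and $\langle d\rangle:=\sum_jE(\|d_j\|^2\mid\mathcal F_j)<\infty$ a.s. Then, for $x,y>0$, both
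$$P\Big(\max_l\Big\|\sum_{j\le l}d_j\Big\|^2>x\Big)\qquad\text{and}\qquad P\Big(\sum_j\|d_j\|^2>x\Big)$$
are at most $y/x+P(\langle d\rangle>y)$.

*Proof.* Multiply $d_j$ by the $\mathcal F_j$-measurable indicator of $\sum_{l\le j}E(\|d_l\|^2\mid\mathcal F_l)\le y$. This changes nothing on $\{\langle d\rangle\le y\}$, and the new differences have total second moment at most $y$. Apply the inequalities of Doob and Markov. ∎

**Lemma A.2.** Under Assumptions 2.1–2.3, the following holds.

(a) $\max_{j<N}(N-j)/S_j=O_P(1)$.

(b) $\sum_{j<N}(\hat f_j/f_j-1)^2\xrightarrow{p}0$ and $\max_{i\le l\le N}|\hat f_{i:l}/f_{i:l}-1|\xrightarrow{p}0$.

(c) $\sup_jA_j/(j+1)<\infty$ a.s., and $\max_{j<N}\hat A_j/(j+1)=O_P(1)$.

(d) $E\hat\sigma_j^2\le\sigma_j^2$. For fixed $j$, we have $S_j/N\xrightarrow{p}\mu_j$ and $\hat\sigma_j^2\xrightarrow{p}\sigma_j^2$.

(e) $\hat v=O_P(\rho_N^2)$, and $\hat\tau_{K,N}:=\sum_{j=K}^{N-1}\hat A_j\hat\sigma_j^2\hat f_{j+1:N}^2$ is negligible.

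*Proof.* (a) The variables $L_r=\min(1,\inf_jX_{r,j})$ are i.i.d., and they are positive by Assumption 2.3. Further, $S_j/(N-j)$ is at least the mean of $L_{j+1},\dots,L_N$. The minimum of these means over $j$ has the law of $\min_{l\le N}l^{-1}\sum_{r=1}^lL_r$. This is bounded below by the infimum over all $l$, which is a.s. positive by the strong law.

(b) The martingale differences $u_j=\hat f_j/f_j-1$ satisfy
$$\langle u\rangle\le O_P(1)\sum_{j<N}\frac{\sigma_j^2}{N-j}\le O_P(1)\rho_N^2.$$
By Lemma A.1, $\sum u_j^2$ and $\max_l|\sum_{j\le l}u_j|$ tend to zero in probability. Now use $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$.

(c) We have $X_l/\mu_l=X_0/\mu_0+\sum_{j<l}\varepsilon_j/\mu_{j+1}$, so Doob's inequality gives $E\sup_lX_l<\infty$. Since $Q_i\le\sup_lX_{i,l}$, the first claim follows from the strong law. The second then follows from (b).

(d) For $j\le N-2$,
$$(N-j-1)\hat\sigma_j^2=\sum_{r=j+1}^N\frac{\varepsilon_{r,j}^2}{X_{r,j}}-S_j(\hat f_j-f_j)^2.$$
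Each summand and the subtracted term have mean $\sigma_j^2$. Take expectations, and apply the law of large numbers.

(e) By (a)–(c),
$$\hat v\le O_P(1)\sum_{j<N}\frac{(j+1)^2\hat\sigma_j^2}{N-j},\qquad \hat\tau_{K,N}\le O_P(1)\sum_{j=K}^{N-1}(j+1)\hat\sigma_j^2.$$
Apply (d) and Markov's inequality. ∎

We also use the following known result. It is Theorem 2 of Dombry et al. (2023), applied to nearest neighbor weights. These weights satisfy Stone's conditions; see Biau and Devroye (2015).

**Theorem A.3 (Stone's theorem in the Mallows metric).** Let $(X,Y),(X^1,Y^1),\dots,(X^n,Y^n)$ be i.i.d. in $\mathbb R^2$ with $EY^2<\infty$. Let $\nu_n$ be the empirical law of those $Y^l$ whose $X^l$ are the $k$ nearest to $X$, with ties broken by index. If $k\to\infty$ and $k/n\to0$, then $E\,d_2^2(\nu_n,\mathcal L(Y\mid X))\to0$.

## Appendix B. Proofs of Sections 2 and 3

### B.1. Proof of Proposition 2.4

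By (2.1), $T_{1,N}=\sum_{j<N}f_{j+1:N}\sum_{i\le j}\varepsilon_{i,j}$. The terms are orthogonal, so
$$ET_{1,N}^2=\sum_{j<N}(j+1)\mu_j\sigma_j^2f_{j+1:N}^2.$$
This gives the first claim of (a). The same expansion and dominated convergence give the $L^2$ convergence in (b).

Iterated conditioning shows $E\hat A_j=(j+1)\mu_j$, so the terms in (A.1) are integrable. If $ET_{2,N}^2=\infty$, the lower bound is trivial. Otherwise the partial sums of (A.1) are conditional expectations of $-T_{2,N}$ and lie in $L^2$. Orthogonality and the Cauchy–Schwarz inequality then give
$$ET_{2,N}^2=\sum_{j<N}f_{j+1:N}^2\sigma_j^2E\frac{\hat A_j^2}{S_j}\ \ge\ \sum_{j<N}f_{j+1:N}^2\sigma_j^2\frac{(E\hat A_j)^2}{ES_j}\ \ge\ c\rho_N^2.$$

Finally, by Lemma A.2, the $j$th term of (A.1) has conditional variance at most
$$O_P(1)\,\frac{(j+1)^2\sigma_j^2}{N-j}.\tag{B.1}$$
Lemma A.1 yields $T_{2,N}=O_P(\rho_N)$. ∎

### B.2. The example of Remark 2.5(iii)

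Take $X_0=1$, $f_j=1$ and $\sigma_j^2=2^{-j}$. Given $X_j=x$, put $p=9x/(9x+16\sigma_j^2)$. Let $X_{j+1}/X_j$ equal $1/4$ with probability $1-p$, and $1+3(1-p)/(4p)$ otherwise. Then Assumptions 2.1 and 2.2 hold.

All factors of row $N$ equal $1/4$ with probability $c=\prod_j(1+9\cdot2^{-j}/16)^{-1}>0$. Conditionally on this event, $\hat f_{N-1}=1/4$ and $E(\hat f_j\mid\mathcal B_j)\le1$. Hence $\hat A_{N-1}$ has conditional mean at most $N$, and $\hat A_{N-1}\le2N$ with conditional probability at least $1/2$. Also, $T_{2,N}=\sum_{i<N}Q_i-\hat A_{N-1}\hat f_{N-1}$ and $N^{-1}\sum_{i<N}Q_i\xrightarrow{p}1$. Thus $\liminf_NP(T_{2,N}>N/3)\ge c/2$.

### B.3. Proof of Theorem 3.1

Put $\gamma_j=\hat\sigma_j^2/(\hat f_j^2S_j)$ and $\gamma=\sum_{j<N}\gamma_j$. By Lemma A.2,
$$\gamma\le O_P(1)\sum_{j<N}\hat\sigma_j^2/(N-j)=o_P(1).$$
Under $P^*$, the $\hat f_j^*$ are independent with mean $\hat f_j$ and second moment $\hat f_j^2(1+\gamma_j)$. So the event $\Omega^*$ that all of them are positive has probability at least $1-\gamma$. Also, $\operatorname{Var}^*(\hat f^*_{i:l})\le\hat f_{i:l}^2(e^\gamma-1)$.

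On $\Omega^*$, we have $T^*_{2,N}=\sum_j\hat A_j(\hat f_j^*-\hat f_j)\hat f^*_{j+1:N}$. The terms of this sum are orthogonal under $P^*$, so $E^*(T^*_{2,N})^2\le e^\gamma\hat v=o_P(1)$. It remains to treat
$$T^*_{1,N}=1_{\Omega^*}\sum_{j<N}\hat f^*_{j+1:N}\sum_{i\le j}(X^*_{i,j+1}-\hat f_j^*X^*_{i,j}).$$
Given all $\hat f_l^*$, the terms are orthogonal, and the $j$th has second moment
$$1_{\Omega^*}\,\hat\sigma_j^2(\hat f^*_{j+1:N})^2\sum_{i\le j}Q_i\hat f^*_{i:j}.\tag{B.2}$$
By independence of the $\hat f_l^*$, the part with $j\ge K$ has bootstrap second moment at most $e^\gamma\hat\tau_{K,N}$, which is negligible. The corresponding part of the series defining $\mathcal G_1^H$ has conditional variance $\sum_{j\ge K}A_j\sigma_j^2f_{j+1:\infty}^2$, which tends to zero a.s.

Now fix $K$. Every subsequence has a further subsequence along which, a.s., $\gamma\to0$, $\hat f_{K:N}\to f_{K:\infty}$ and $(\hat f_j,\hat\sigma_j)\to(f_j,\sigma_j)$ for $j<K$. Fix such a realization of the data. Generate the bootstrap rows and the rows defining $\mathcal G_1^H$ by quantile transforms of the same independent uniform variables.

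Weak convergence implies convergence of quantile functions almost everywhere. So the continuity of $H$ and induction on $j$ show that each $X^*_{i,j}$, $i\le j\le K$, converges in probability to its counterpart. The part with $j<K$ therefore converges in distribution to the corresponding part of $\mathcal G_1^H$. Its second moment converges too, since (B.2) converges in $L^1(P^*)$ to $A_j\sigma_j^2f^2_{j+1:\infty}$. Together these give convergence in $d_2$. Letting $K\to\infty$ completes the proof. ∎

## Appendix C. Proofs of Section 5

### C.1. Proof of Theorem 5.1

Fix $i$, and let $N$ be so large that $|\mathcal N_i|=k$. For $r\ge i$, put
$$Z_r=\frac{X_{r,\infty}-f_{i:\infty}X_{r,i}}{\sqrt{X_{r,i}}},\qquad \tilde Z_r=\frac{Q_rf_{r:\infty}-f_{i:\infty}X_{r,i}}{\sqrt{X_{r,i}}}.$$
Let $\nu_i=\mathcal L(Z_i\mid Q_i)$. It has mean zero and variance $s_i^2$.

The pairs $(X_{r,i},Z_r)$, $r\ge i$, are i.i.d. By Theorem A.3, the empirical law of $(Z_r)_{r\in\mathcal N_i}$ converges to $\nu_i$ in $d_2$, in probability. The same theorem with $Y=\sqrt X$ gives $k^{-1}\sum_{r\in\mathcal N_i}X_{r,i}=O_P(1)$.

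Next we pass to the observable residuals. The set $\mathcal N_i$ is $\mathcal B_i$-measurable, and $E((Z_r-\tilde Z_r)^2\mid\mathcal B_i)=f_{i:r}s_r^2$. Hence
$$E\,\frac1k\sum_{r\in\mathcal N_i}(Z_r-\tilde Z_r)^2\le\frac1k\sum_{r>i}f_{i:r}s_r^2\to0.$$
By Lemma A.2(b) and $f_{N:\infty}\to1$, we have $\delta_N:=\max_{l\le N}|\hat f_{l:N}/f_{l:\infty}-1|=o_P(1)$. Moreover,
$$|\hat Z_{r,i}-\tilde Z_r|\le\delta_N\big(|\tilde Z_r|+2f_{i:\infty}\sqrt{X_{r,i}}\big).$$
So the empirical law $\hat\nu_i$ of $(\hat Z_{r,i})_{r\in\mathcal N_i}$ satisfies $d_2(\hat\nu_i,\nu_i)\xrightarrow{p}0$. In particular, its mean $\bar z_i$ and standard deviation $\bar s_i$ tend to $0$ and $s_i$.

We also have $\hat s_i\xrightarrow{p}s_i$. Indeed, each term of $\hat s_i^2$ converges, and the terms with $j\ge K\ge i$ sum to at most $\hat\tau_{K,N}/Q_i$. Now $\bar z_i+\bar s_iZ_i^\circ$ has law $\hat\nu_i$, also in the degenerate case. Therefore
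$$d_2\big(\mathcal L^\circ(\hat s_iZ_i^\circ),\nu_i\big)\le|\bar z_i|+|\hat s_i-\bar s_i|+d_2(\hat\nu_i,\nu_i)\xrightarrow{p}0.$$

Both $\mathcal L^\circ(T^\circ_{1,N})$ and $\mathcal G_1$ are laws of sums of independent centered variables. Couple the summands optimally for $i<K$ and independently for $i\ge K$. Since $\sum_{i\ge K}Q_i\hat s_i^2\le\hat\tau_{K,N}$, we get
$$d_2^2\big(\mathcal L^\circ(T^\circ_{1,N}),\mathcal G_1\big)\le\sum_{i<K}Q_i\,d_2^2\big(\mathcal L^\circ(\hat s_iZ_i^\circ),\nu_i\big)+\hat\tau_{K,N}+\sum_{i\ge K}Q_is_i^2.$$
The right-hand side is negligible. The second claim follows from Proposition 2.4(b). ∎

### C.2. Proof of Theorem 5.3

For fixed $K$, write
$$\mathbf w=(w_j)_{j<K},\qquad \boldsymbol\varepsilon_r=(\varepsilon_{r,j})_{j<K},\qquad \mathbf m_r=E(\boldsymbol\varepsilon_r\mid Q_r),\qquad \mathbf e_r=\boldsymbol\varepsilon_r-\mathbf m_r.$$
Let $\Gamma_K^{(h)}$ be the leading $K\times K$ block of $\Gamma^{(h)}$. By the Markov property and reverse martingale convergence, as $r\to\infty$,
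$$E(\varepsilon_j\mid X_r)=E(\varepsilon_j\mid X_r,X_{r+1},\dots)\to m_j\quad\text{in }L^2.\tag{C.1}$$

The sequences $\|\mathbf m_r\|^2$, $\|\mathbf e_r\|^2$ and $\zeta_r=E(\|\mathbf e_r\|^2\mid Q_r)$ are uniformly integrable. By (C.1) and the weak law for independent uniformly integrable variables,
$$\frac1N\sum_{r=1}^N\mathbf e_r\mathbf e_r'\xrightarrow{p}\Gamma_K^{(2)},\qquad \frac1N\sum_{r=1}^NE(\mathbf e_r\mathbf e_r'\mid Q_r)\xrightarrow{p}\Gamma_K^{(2)}.\tag{C.2}$$
Uniform integrability also gives $\max_{r\le N}(\zeta_r+\|\mathbf e_r\|^2)=o_P(N)$.

*Part (a).* Put $U_N=N^{-1/2}\sum_{r=1}^N\mathbf m_r$ and $V_N=N^{-1/2}\sum_{r=1}^N\mathbf e_r$. Multiply (A.1) by $\sqrt N$. The part with $j\ge K$ is negligible by (B.1), Assumption 5.2 and Lemma A.1. The part with $j<K$ equals $\mathbf w'(U_N+V_N)+o_P(1)$ by Lemma A.2.

Since $E(\varepsilon_{r,j}\mid Q_r)=0$ for $j\ge r$,
$$-B_N-\mathbf w'U_N=\frac1{\sqrt N}\sum_{r=1}^N\ \sum_{K\le j<r}w_jE(\varepsilon_{r,j}\mid Q_r).$$
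The weight $w_j$ depends only on $\mathcal Q_j$. So the terms indexed by $r$ are martingale differences for the filtration generated by the $\mathcal Q_r$. By Jensen's inequality and orthogonality of the $\varepsilon_{r,j}$, their conditional variances sum to at most $\sum_{j\ge K}w_j^2\mu_j\sigma_j^2$. Lemma A.1 now shows that
$$B_N+\mathbf w'U_N\quad\text{and}\quad W_N+\mathbf w'V_N\quad\text{are negligible.}\tag{C.3}$$

Given $\mathcal Q$, the $\mathbf e_r$ are independent and centered. The conditional Lindeberg sum has expectation tending to zero by uniform integrability. With (C.2), this gives $\mathcal L(V_N\mid\mathcal Q)\to\mathcal N(0,\Gamma_K^{(2)})$ weakly in probability. The bounded Lipschitz distance between two conditional laws $\mathcal L(Y\mid\mathcal Q)$ and $\mathcal L(Y'\mid\mathcal Q)$ has mean at most $E\min(2,|Y-Y'|)$. So (C.3) and $K\to\infty$ give the claim on $W_N$.

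By (C.1), replacing $\mathbf m_r$ by the conditional expectation given the tail $\sigma$-field of row $r$ changes $(U_N,V_N)$ by $o(1)$ in $L^2$. The result is a normalized i.i.d. sum, whose limit is not affected by removing finitely many rows. Hence, for each $L$,
$$(\mathcal Q_L,U_N,V_N)\xrightarrow{d}(\mathcal Q_L,U,V),$$
where $\mathcal Q$, $U\sim\mathcal N(0,\Gamma^{(1)}_K)$ and $V\sim\mathcal N(0,\Gamma_K^{(2)})$ are independent.

Let $M_N=N^{-1/2}\sum_{r=1}^N\varepsilon_{r,0}$, which is the first coordinate of $U_N+V_N$. By (C.3), we may let $K\to\infty$ (Brockwell and Davis, 1991, Proposition 6.3.9) and obtain
$$(\mathcal Q_L,B_N,W_N,M_N)\xrightarrow{d}(\mathcal Q_L,B,W,M).\tag{C.4}$$
Given $\mathcal Q$, the vector $(B,W,M)$ is centered Gaussian with variances $\Xi_1$, $\Xi_2$ and $\mu_0\sigma_0^2$, and
$$\operatorname{Cov}(W,M\mid\mathcal Q)=-\sum_jw_j\Gamma^{(2)}_{j0}.$$
This proves (a).

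*Part (b).* The $j$th term of $N\hat v$ converges to $w_j^2\mu_j\sigma_j^2$. The tail is negligible by Assumption 5.2 and the bound used for Lemma A.2(e). So $N\hat v\xrightarrow{p}\Xi_1+\Xi_2$.

To control $\hat\psi=(\hat\psi_r)_{r\le N}$, define the vectors
$$d_j=\frac{\hat A_j}{\hat f_{0:j}f_jS_j}\big(\hat\varepsilon_{r,j}1\{r>j\}\big)_{1\le r\le N}.$$
Given $\mathcal B_j$, the residual $\hat\varepsilon_{r,j}$ has mean zero and variance $\sigma_j^2X_{r,j}(1-X_{r,j}/S_j)$. So the $d_j$ are martingale differences, and $E(\|d_j\|^2\mid\mathcal B_j)$ is bounded by (B.1).

The part of $\hat\psi$ with $j\ge K$ equals $\hat f_{0:N}\sum_{j\ge K}(f_j/\hat f_j)d_j$. Its norm is at most
$$\hat f_{0:N}\Big\{\Big\|\sum_{j\ge K}d_j\Big\|+\Big(\sum_j(f_j/\hat f_j-1)^2\Big)^{1/2}\Big(\sum_{j\ge K}\|d_j\|^2\Big)^{1/2}\Big\}.$$
By Lemmas A.1 and A.2(b) and Assumption 5.2, this is negligible after multiplication by $\sqrt N$.

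For fixed $j$, we have $N\hat A_j\hat f_{j+1:N}/S_j\xrightarrow{p}w_j$ and $\hat f_j-f_j=O_P(N^{-1/2})$. Since $EX_j<\infty$, also $\max_{r\le N}X_{r,j}=o_P(N)$. Thus
$$\frac1N\sum_{r=j+1}^N(\hat\varepsilon_{r,j}-\varepsilon_{r,j})^2\le(\hat f_j-f_j)^2\,\frac{S_j}N\max_{r\le N}X_{r,j}=o_P(1).$$
The finitely many rows $r\le j$ do not matter. Altogether,
$$\big\|\sqrt N\hat\psi-N^{-1/2}(\mathbf w'\boldsymbol\varepsilon_r)_{r\le N}\big\|\quad\text{is negligible.}\tag{C.5}$$

Write $x^{\otimes2}=xx'$. We claim that
$$\frac1N\sum_p(\boldsymbol\varepsilon_{r_p}-\boldsymbol\varepsilon_{t_p})^{\otimes2}=\Gamma_K^{(2)}+\frac1N\sum_p(\mathbf m_{r_p}-\mathbf m_{t_p})^{\otimes2}+o_P(1).\tag{C.6}$$
Insert $\boldsymbol\varepsilon_r=\mathbf m_r+\mathbf e_r$ and expand. The squares of the $\mathbf e_r$ give $\Gamma_K^{(2)}+o_P(1)$ by (C.2), as at most one row is unpaired. The cross terms are
$$\frac1N\sum_p\mathbf e_{r_p}\mathbf e_{t_p}'\qquad\text{and}\qquad\frac1N\sum_p(\mathbf e_{r_p}-\mathbf e_{t_p})(\mathbf m_{r_p}-\mathbf m_{t_p})'$$
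and their transposes. The pairs are disjoint and $\mathcal Q$-measurable. Given $\mathcal Q$, each entry of a cross term is therefore a sum of independent centered variables, with variance at most
$$\frac4{N^2}\max_{r\le N}\zeta_r\sum_{r=1}^N(\zeta_r+\|\mathbf m_r\|^2)=o_P(1).$$
This proves (C.6).

The map $x\mapsto(\sum_p(x_{r_p}-x_{t_p})^2)^{1/2}$ is a seminorm bounded by $\sqrt2\|x\|$, and the middle term on the right of (C.6) is positive semidefinite. Hence (C.5) and (C.6) give
$$N\sum_p(\hat\psi_{r_p}-\hat\psi_{t_p})^2\ge\Xi_2-o_P(1).$$
This proves (b).

*Part (c).* It suffices to show that the middle term in (C.6) vanishes, and for this it is enough to treat its diagonal. Fix $j<K$ and $\delta>0$, and let $m_{r,j}$ be the $j$th coordinate of $\mathbf m_r$. By (5.1), there is a compactly supported $C^1$ function $g$ with $E(m_j-g(X_\infty))^2<\delta$. By (C.1) and $X_r\to X_\infty$, we have $E(m_{r,j}-g(Q_r))^2<\delta$ for all large $r$.

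The intervals between $Q_{r_p}$ and $Q_{t_p}$ have disjoint interiors. Therefore
$$\sum_p\big(g(Q_{r_p})-g(Q_{t_p})\big)^2\le2\|g\|_\infty\int|g'|.$$
It follows that $\limsup_NE\,N^{-1}\sum_p(m_{r_p,j}-m_{t_p,j})^2\le3\delta$. As $\delta$ is arbitrary, the proof is complete. ∎

### C.3. Proof of Theorem 5.4

We have $E^\circ(B^\circ+W^\circ)^2=\hat v=o_P(1)$, so (a) follows from Theorem 5.1.

For Markov rows, $\mathcal L(R_N-\hat R_N\mid\mathcal D_N)$ is $\mathcal L(T_{1,N}\mid\mathcal Q_N)$ shifted by $T_{2,N}$. By Proposition 2.4(b), it converges to $\mathcal G_1$ in $d_2$, in probability. This gives (b).

If $\mathcal G_1$ has no atoms, Pólya's theorem turns each weak convergence to $\mathcal G_1$ into convergence in $d_K$. For $0<u-\delta<u+\delta<1$, we then have
$$\mathcal G_1^{-1}(u-\delta)\le q^\circ(u)\le\mathcal G_1^{-1}(u+\delta)$$
with probability tending to one. Both bounds are $\mathcal Q$-measurable. Hence $P(R_N-\hat R_N\le q^\circ(u)\mid\mathcal Q)\xrightarrow{p}u$, and the same holds with strict inequality. This proves (c) given $\mathcal Q_N$. Given $\mathcal D_N$, it follows directly from the convergence in $d_K$ of $\mathcal L^\circ(T_N^\circ)$ and $\mathcal L(R_N-\hat R_N\mid\mathcal D_N)$ to $\mathcal G_1$. ∎

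## Appendix D. Proof of Theorem 6.1

*Step 1: consistency at two nearby parameters.* Let $a_N(\theta)\in[0,1]$ be the $P_\theta$-expectation of the distance in (6.2), and set $a_N=1$ outside $\Theta$. By (6.1) and Bayes' formula, $a_N$ is measurable. Suppose, for a contradiction, that $a_N\to0$ pointwise on a compact set $\Theta_0\subset\Theta$ of positive Lebesgue measure. Then
$$\int_{\Theta_0}a_N(\theta+N^{-1/2})\,d\theta\le\int_{\Theta_0}a_N(\theta)\,d\theta+\operatorname{Leb}\big((\Theta_0+N^{-1/2})\setminus\Theta_0\big)\to0.$$
So there are $\theta\in\Theta_0$ and a subsequence along which $a_N(\theta)\to0$ and $a_N(\theta_N)\to0$, where $\theta_N=\theta+N^{-1/2}$. We work along this subsequence. Unprimed quantities refer to $\theta$.

Let $\hat b_N=\sqrt N\,\hat G_N^{-1}(1/2)$. Under either parameter, let $G_N$ be the conditional distribution function, given $\mathcal Q_N$, of $\sqrt N$ times the estimation uncertainty. For $0<\delta<1/2$, with probability tending to one,
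$$G_N^{-1}(1/2-\delta)\le\hat b_N\le G_N^{-1}(1/2+\delta).\tag{D.1}$$
Under $\theta$, Theorem 5.3(a) gives $G_N^{-1}(u)-B_N\xrightarrow{p}\sqrt{\Xi_2}\,\Phi^{-1}(u)$. Hence $\hat b_N=B_N+o_P(1)$.

*Step 2: change of measure.* Let $P_N'$ be the law under which the rows $1,\dots,N$ have parameter $\theta_N$ and all other rows have parameter $\theta$. Row 0 enters $\mathcal D_N$ only through $X_{0,0}$, so $\mathcal D_N$ has its $P_{\theta_N}$-law under $P_N'$. By (6.1),
$$\log\frac{dP_N'}{dP_\theta}=\sum_{r=1}^N\Big\{\frac{X_{r,1}}{\sqrt N}-X_{r,0}\big(\kappa(\theta_N)-\kappa(\theta)\big)\Big\}=M_N-\tfrac12\mu_0\sigma_0^2+o_P(1).$$

Let $T'_{2,N}$ be the estimation uncertainty with $f_0$ replaced by $\kappa'(\theta_N)$. Then
$$\sqrt N(T'_{2,N}-T_{2,N})\to\sigma_0^2Q_0f_{1:\infty}=w_0\mu_0\sigma_0^2.$$
Thus, under $P_\theta$,
$$Y_N:=\sqrt N\,T'_{2,N}-\hat b_N=W_N+w_0\mu_0\sigma_0^2+o_P(1).$$

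By (C.4) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $P_N'$ is obtained by weighting the limit under $P_\theta$ with $\exp(M-\mu_0\sigma_0^2/2)$. So, under $P_N'$, $(\mathcal Q_L,Y_N)\xrightarrow{d}(\mathcal Q_L,Y)$ for each $L$. Here $\mathcal Q$ has its $P_\theta$-law, and
$$Y\mid\mathcal Q\sim\mathcal N(\Delta,\Xi_2),\qquad \Delta=w_0\mu_0\sigma_0^2-\sum_jw_j\Gamma^{(2)}_{j0}=\sum_jw_j\Gamma^{(1)}_{j0}.$$

On the other hand, let $g$ be continuous with values in $[0,1]$. Then (D.1) under $\theta_N$ gives
$$\liminf_NE_N'\big[g(\mathcal Q_L)\big(1\{Y_N\le0\}-\tfrac12\big)\big]\ge0.$$
By the portmanteau theorem, $E[g(\mathcal Q_L)(1\{Y\le0\}-\frac12)]\ge0$ for all such $g$ and all $L$. Hence $P(Y\le0\mid\mathcal Q)\ge1/2$ a.s. In the same way, $P(Y\ge0\mid\mathcal Q)\ge1/2$ a.s. This forces $\Delta=0$ a.s., also where $\Xi_2=0$.

*Step 3: the shift is not zero.* We have $\Gamma^{(1)}_{j0}=E(\varepsilon_jm_0)$. By the inequalities of Bessel and Cauchy–Schwarz,
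$$\sum_j(j+1)|\Gamma^{(1)}_{j0}|\le\Big(Em_0^2\sum_j(j+1)^2\mu_j\sigma_j^2\Big)^{1/2}<\infty.$$
So we may rearrange the series for $\Delta$ as
$$\Delta=\sum_i\frac{c_iQ_i}{\mu_i},\qquad c_i=\sum_{j\ge i}f_{j+1:\infty}\Gamma^{(1)}_{j0}.$$
The $Q_i$ are independent. They are non-degenerate for $i\ge1$, because $E(X_i\mid X_1)=f_{1:i}X_1$ and $\sigma_0>0$. So $\Delta=0$ implies $c_i=0$ for $i\ge1$, and then $c_0=0$ because $Q_0>0$. Since $c_0-c_1=f_{1:\infty}Em_0^2$, we get $m_0=0$. As $X_\infty$ is $\mathcal T$-measurable, $E(\varepsilon_0\mid X_\infty)=0$.

But $E(\varepsilon_0\min(f_{0:\infty}X_0,t))=0$ for every $t$. Subtracting this term and using dominated convergence and (2.1), we find
$$\lim_{t\to\infty}E\big(\varepsilon_0\min(X_\infty,t)\big)=E\big(\varepsilon_0(X_\infty-f_{0:\infty}X_0)\big)=f_{1:\infty}\mu_0\sigma_0^2>0.\tag{D.2}$$
Hence $E(\varepsilon_0\mid X_\infty)$ is not a.s. zero. This contradiction proves the theorem. ∎
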